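# A direct proof of convergent regularization for linear plug-and-play denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods reconstruct an image by alternating a data-consistency step with a denoiser. Hauptmann, Mukherjee, Schönlieb and Sherry showed that spectral filtering of a linear denoiser turns such a method into a convergent regularization. Their proof invokes the convergence theorem of variational regularization for an auxiliary problem, and transfers the conclusion by a Neumann series. We replace both steps by one elementary estimate, obtained by taking the inner product of the fixed-point equation with the error. The proof is self-contained and uses no result from regularization theory, no weak compactness and no spectral decomposition of the forward operator. It gives the full theorem, and shows that the assumed convergence rate of the filters is unnecessary.

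## 1 Introduction

In a linear inverse problem, one seeks an unknown $x^*\in X$ from data $y^\delta\in Y$ satisfying

$$\|y^\delta-y^0\|\le\delta,\qquad y^0=Ax^*. \tag{1}$$

Here $A:X\to Y$ is a bounded linear operator between Hilbert spaces. We take the spaces to be real; in the complex case, read every inner product as its real part.

Since $A$ need not have a continuous inverse, one works with a family of continuous reconstruction maps $y\mapsto\hat x(y,\tau)$. The family is a *convergent regularization* if, for a suitable parameter choice $\delta\mapsto\tau^\delta$, the reconstructions $\hat x(y^\delta,\tau^\delta)$ tend to a solution of $Ax=y^0$ as $\delta\to0$. Hauptmann, Mukherjee, Schönlieb and Sherry [5, Theorem 5] established this property for PnP with spectrally filtered linear denoisers, and identified the limit. The purpose of this paper is to give a simpler proof of their theorem.

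Section 2 reviews the existing convergence arguments and the ideas that we borrow. Section 3 recalls spectral filtering, and then states and proves the theorem under weaker hypotheses.

## 2 Regularization theory and plug-and-play methods

The results in this section are given for comparison and attribution. None of them is invoked in our proof.

### 2.1 Variational regularization

Variational methods minimize $\frac12\|Ax-y^\delta\|^2+\tau J(x)$ for a fixed functional $J$. There are two textbook routes to their convergence. For $J=\frac12\|\cdot\|^2$, one can apply the spectral theorem to $A^*A$ [4]. More generally, one bounds the minimizers, extracts weakly convergent subsequences, identifies their limits, and upgrades to norm convergence under further assumptions on $J$ [10].

A different technique is customary for convergence *rates*. It starts from a source condition, which places a subgradient of $J$ at the solution in the range of $A^*$; see Burger and Osher [2]. The approximate source conditions of Hofmann [6] measure how far such a condition is from holding. Burger, Helin and Kekkonen [1, Section 2] pair the optimality condition with the error and approximate the subgradient by an element $A^*w$. Our estimate (8) is an instance of this known technique, adapted to a functional that varies with $\tau$. Our contribution is the observation that it replaces the whole convergence argument of [5].

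### 2.2 Plug-and-play denoising

PnP methods, introduced by Venkatakrishnan et al. [11], substitute a denoiser for the proximal map in a splitting algorithm such as forward-backward splitting (FBS). Ebner and Haltmeier [3, Theorems A–C] proved stability and weak subsequential convergence for suitable families of contractive denoisers. They also characterized the limits by an orthogonality condition like (7) below. Obmann and Haltmeier [8, Theorem 3.2] obtained norm convergence for solutions of $A^*(Ax-y^\delta)+\tau G(x)=0$, where $G$ is fixed and weakly continuous and $\mathrm{id}-G$ is a contraction. They too pair the equation with the error, but reach the limit through weak cluster points.

## 3 Spectral filtering as a convergent regularization

### 3.1 Filtered denoisers and their regularization functionals

We recall the construction of [5]. The denoiser is a bounded self-adjoint operator $D:X\to X$ whose spectrum $\Sigma$ lies in $(0,1)$. For continuous $g:\Sigma\to\mathbb R$, the continuous functional calculus defines a self-adjoint operator $g(D)$. The map $g\mapsto g(D)$ is a unital algebra homomorphism, it preserves nonnegativity, and $\|g(D)\|=\max_\Sigma|g|$.

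For a continuous filter $h_\tau:\Sigma\to(0,1)$, put

$$r_\tau=\frac{1-h_\tau}{\tau h_\tau},\qquad J_\tau(x)=\frac12\big\langle x,(h_\tau(D)^{-1}-\mathrm{id})x\big\rangle=\frac\tau2\langle x,r_\tau(D)x\rangle .$$

The associated variational problem and PnP-FBS iteration are

$$\min_{x\in X}\ \tfrac12\|Ax-y\|^2+J_\tau(x) \tag{2}$$

and

$$x_{k+1}=h_\tau(D)\big(x_k-A^*(Ax_k-y)\big). \tag{3}$$

The proof in [5] introduces a second variational problem, in which $r_\tau$ is replaced by its limit $r^*$, and cites [10, Proposition 3.32] for its convergence. It then compares the inverses of $A^*A+\tau r_\tau(D)$ and $A^*A+\tau r^*(D)$ by a Neumann series. The resulting bound is of order $\|r_\tau-r^*\|_\infty/\tau$, which is why the rate $\|r_\tau-r^*\|_\infty=o(\tau)$ is assumed there. The resolvent identity would shorten this comparison, but both the cited theorem and the rate would still be needed.

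### 3.2 Convergent regularization through a single error estimate

We compare the reconstruction directly with its intended limit $x^\dagger$, which solves $Ax=y^0$. If $r_\tau(D)x^\dagger$ were equal to $A^*w$ for some $w$, then $x^\dagger$ would solve (2) exactly for the shifted data $y^0+\tau w$. Only stability with respect to the data would remain to be checked. In general this equality holds approximately, and its defect adds one term to the stability estimate.

**Theorem 1.** *Let $D$ be as above and let $\|A\|\le1$. Let $h_\tau:\Sigma\to\mathbb R$, for $0<\tau<\tau_0\le\infty$, be continuous functions such that:*

- **A.1** *$h_\tau(\Sigma)\subset(0,1)$ for every $\tau$;*
- **A.2** *$r_\tau$ converges uniformly on $\Sigma$ to a function $r^*$ as $\tau\to0$;*
- **A.3** *there is $c>0$ with $r_\tau\ge c$ on $\Sigma$ for every $\tau$.*

*Then the following hold.*

*(i) For all $\tau$ and $y\in Y$, problem (2) has a unique solution $\hat x(y,\tau)$. It depends continuously on $y$, and (3) converges to it from every starting point.*

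*(ii) The limit $J^*(x)=\lim_{\tau\to0}J_\tau(x)/\tau$ exists for all $x$. For $y^0=Ax^*$, the functional $J^*$ has a unique minimizer $x^\dagger$ on the set $\{x:A^*(Ax-y^0)=0\}$ of least-squares solutions.*

*(iii) If $y^\delta$ satisfies (1), and $\tau^\delta\to0$ and $\delta^2/\tau^\delta\to0$ as $\delta\to0$, then $\|\hat x(y^\delta,\tau^\delta)-x^\dagger\|\to0$.*

Theorem 5 of [5] is the special case in which $\|A\|=1$, $\tau_0=\infty$, the $r_\tau$ are also uniformly bounded above, $\|r_\tau-r^*\|_\infty=o(\tau)$, and $\tau^\delta\sim\delta$.

*Proof.* The uniform limit $r^*$ is continuous and at least $c$. Write $H_\tau=h_\tau(D)$, $R_\tau=r_\tau(D)$ and $R=r^*(D)$. Since $\Sigma$ is compact, the functional calculus turns A.1–A.3 into

$$\|H_\tau\|<1,\qquad H_\tau^{-1}=\mathrm{id}+\tau R_\tau, \tag{4}$$

$$R_\tau\ge c\,\mathrm{id},\qquad R\ge c\,\mathrm{id},\qquad \|R_\tau-R\|\to0. \tag{5}$$

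(i) We have $0\le\mathrm{id}-A^*A\le\mathrm{id}$, so the map iterated in (3) is a contraction with constant $q=\|H_\tau\|$. By Banach's fixed-point theorem, the iterates converge to its unique fixed point $\hat x=\hat x(y,\tau)$. Subtracting the fixed-point equations for $y$ and $y'$ gives $\|\hat x(y,\tau)-\hat x(y',\tau)\|\le\frac q{1-q}\|y-y'\|$. By (4), the fixed-point equation is equivalent to

$$\tau R_\tau\hat x=A^*(y-A\hat x). \tag{6}$$

This says that the gradient of the strictly convex objective in (2) vanishes at $\hat x$. Hence $\hat x$ is its unique minimizer.

(ii) By (5), $J^*(x)=\frac12\langle x,Rx\rangle$, and $\langle\cdot,R\,\cdot\rangle$ is an equivalent inner product on $X$. Since $\ker A^*A=\ker A$, the least-squares solutions form the closed affine space $x^*+\ker A$. By the projection theorem in the new inner product, this space has a unique element $x^\dagger$ of least norm, and $\langle z,Rx^\dagger\rangle=0$ for all $z\in\ker A$. Thus

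$$Ax^\dagger=y^0,\qquad Rx^\dagger\in(\ker A)^\perp=\overline{\operatorname{range}A^*}. \tag{7}$$

(iii) Fix any $w\in Y$, and put

$$e=\hat x(y^\delta,\tau)-x^\dagger,\qquad u=y^\delta-y^0-\tau w,\qquad v=A^*w-R_\tau x^\dagger .$$

Since $Ax^\dagger=y^0$, equation (6) with $y=y^\delta$ reads $\tau R_\tau e=A^*(u-Ae)+\tau v$. Take the inner product with $e$, and use $\langle u-z,z\rangle=\frac14\|u\|^2-\|z-\frac u2\|^2$ with $z=Ae$:

$$c\tau\|e\|^2\le\langle u-Ae,Ae\rangle+\tau\langle v,e\rangle\le\tfrac14\|u\|^2+\tau\|v\|\,\|e\|.$$

For nonnegative numbers, $t^2\le at+b^2$ implies $t\le a+b$. Therefore

$$\|\hat x(y^\delta,\tau)-x^\dagger\|\le\frac{\|A^*w-R_\tau x^\dagger\|}{c}+\frac{\delta+\tau\|w\|}{2\sqrt{c\tau}}. \tag{8}$$

Set $\tau=\tau^\delta$ and let $\delta\to0$ with $w$ fixed. The last term tends to zero and $R_\tau x^\dagger\to Rx^\dagger$, so

$$\limsup_{\delta\to0}\|\hat x(y^\delta,\tau^\delta)-x^\dagger\|\le\frac{\|A^*w-Rx^\dagger\|}{c}.$$

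By (7), the infimum of the right-hand side over $w\in Y$ is zero. ∎

*Remark 1.* No source condition has been assumed, since (7) holds for every $x^*\in X$. If $Rx^\dagger=A^*w$ does hold for some $w$, then (8) with $\tau^\delta\sim\delta$ also gives the rate

$$\|\hat x(y^\delta,\tau^\delta)-x^\dagger\|=O\big(\sqrt\delta+\|r_{\tau^\delta}-r^*\|_\infty\big).$$

*Example 1.* The filter $h_\tau(\lambda)=\lambda/(\lambda+\tau(1-\lambda))$ of [5] has $r_\tau(\lambda)=(1-\lambda)/\lambda$ for every $\tau$, so A.1–A.3 hold. For $D=\frac12\mathrm{id}$ we get $J_\tau(x)=\frac\tau2\|x\|^2$. The convergence of classical Tikhonov regularization is thus a special case of what has just been proved.

*Example 2.* For $0<\tau<1$, let $h_\tau(\lambda)=1-\tau+\tau\lambda$, so that $h_\tau(D)=(1-\tau)\mathrm{id}+\tau D$. This is the Tweedie scaling studied in finite dimensions by Khelifa, Schönlieb and Sherry [7]. On $\Sigma$ we have $\lambda<h_\tau(\lambda)<1$ and

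$$r_\tau(\lambda)=1-\lambda+\tau\,\frac{(1-\lambda)^2}{h_\tau(\lambda)}.$$

Hence A.1–A.3 hold with $r^*(\lambda)=1-\lambda$ and $c=1-\|D\|$. Here $\|r_\tau-r^*\|_\infty$ is of exact order $\tau$, so the rate assumption of [5] fails. Theorem 1 still gives norm convergence to the solution of $Ax=y^0$ that minimizes $J^*(x)=\frac12\langle x,x-Dx\rangle$. This is the regularization-by-denoising functional of Romano et al. [9].

## 4 Conclusions

Convergent regularization for spectrally filtered linear denoisers follows from the single estimate (8). The only general tools in the proof are those that construct the objects in the statement: the functional calculus for $h_\tau(D)$, the contraction principle for $\hat x$, and the projection theorem for $x^\dagger$.

Because no auxiliary reconstruction is introduced, no convergence rate is required of the filters. This bears on the suggestion in [5] to use polynomial filters in order to avoid an eigendecomposition of the denoiser. By Example 2, a filter of degree one suffices, at the cost of one evaluation of $D$ per iteration.

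## References

Section and theorem numbers for [1], [3], [5] and [8] refer to the arXiv versions indicated.

1. M. Burger, T. Helin, H. Kekkonen: Large noise in variational regularization. arXiv:1602.00520 (February 2018).
2. M. Burger, S. Osher: Convergence rates of convex variational regularization. Inverse Problems 20, 1411–1421 (2004).
3. A. Ebner, M. Haltmeier: Plug-and-play image reconstruction is a convergent regularization method. arXiv:2212.06881 (December 2022).
4. H. W. Engl, M. Hanke, A. Neubauer: Regularization of Inverse Problems. Kluwer (1996).
5. A. Hauptmann, S. Mukherjee, C.-B. Schönlieb, F. Sherry: Convergent regularization in inverse problems and linear plug-and-play denoisers. arXiv:2307.09441 (July 2023); Found. Comput. Math. (2024).
6. B. Hofmann: Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. Math. Methods Appl. Sci. 29, 351–371 (2006).
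7. N. Khelifa, C.-B. Schönlieb, F. Sherry: Enhanced denoising and convergent regularisation using Tweedie scaling. arXiv:2503.05956 (2025).
8. D. Obmann, M. Haltmeier: Convergence analysis of equilibrium methods for inverse problems. arXiv:2306.01421 (June 2023).
9. Y. Romano, M. Elad, P. Milanfar: The little engine that could: Regularization by denoising (RED). SIAM J. Imaging Sci. 10, 1804–1844 (2017).
10. O. Scherzer, M. Grasmair, H. Grossauer, M. Haltmeier, F. Lenzen: Variational Methods in Imaging. Springer (2009).
11. S. V. Venkatakrishnan, C. A. Bouman, B. Wohlberg: Plug-and-play priors for model based reconstruction. IEEE GlobalSIP, 945–948 (2013).
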